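# FROM ONE-STEP BOUNDS TO OPTIMAL RATES FOR MUON: A MOMENTUM PERSPECTIVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On quadratics with Hessian $S\otimes H$, the known contraction bound for Muon avoids the condition number of one factor. In exchange, it depends on the singular values of the current error, which it does not control. We show that momentum can supply this control. From a suitable pair of starting points, Muon with constant momentum and a geometric learning rate reaches accuracy $\varepsilon$ in $\widetilde O(\sqrt{\kappa(S)}\log(1/\varepsilon))$ steps, uniformly over all $H$ and all targets in a given ball. This holds for every $S$ when the matrix is sufficiently tall, and for output-head training when it has twice as many rows as columns. A lower bound shows that the rate is optimal.

For tall matrices with well-spread block scales, a large Gaussian initialization and an empty momentum buffer suffice. Muon then matches, up to a factor $1+o(1)$, the best method that combines gradient columns, including methods that are given $H^{-1}$.

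## 1 INTRODUCTION

Anonymous (2026) traces the effect of data imbalance to two features of the Hessian: unequal block scales $S$ and anisotropic within-block curvature $H$. Theorem 3 of that paper concerns a momentum-free form of Muon (Jordan et al., 2024) on $f(X)=\frac12\operatorname{tr}(SXHX^\top)$. It gives

$$f(X_{t+1})\le\Big(1-\frac1{\kappa(S)\,\mathcal D_H(S^{1/2}X_t)}\Big)f(X_t),\qquad \mathcal D_H(Z)=\frac{\operatorname{tr}(H)\operatorname{tr}(HZ^\top Z)}{[\operatorname{tr}(H(Z^\top Z)^{1/2})]^2},\tag{1}$$

together with the transposed bound.

The dispersion $\mathcal D_H$ can be as large as $\operatorname{tr}(H)/\lambda_{\min}(H)$. For $S=I$, the corresponding worst-case progress is tight even under exact line search (Shulgin et al., 2026). A rate free of $H$ must therefore come from controlling the trajectory.

We make three contributions.

- **An optimal rate without the dispersion factor.** With momentum, we replace $\kappa(S)\mathcal D_H(S^{1/2}X_t)$ by $\sqrt{\kappa(S)}$ over a whole run, and we prove a matching lower bound. The target need not be aligned with the Hessian.
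- **Cancellation of $H$ from Gaussian initialization.** For well-spread block scales, every singular value of the error follows the optimal Krylov error curve of $S$ alone.
- **A trajectory bound for the original update.** For the algorithm and learning rate behind (1), and for every shape, we give a bound involving only the initial error.

Appendix A discusses related work, and Appendix B contains the proofs.

## 2 A Block-Hessian Quadratic and Muon with Momentum

**Objective.** Let $X=W-W^\star\in\mathbb R^{C\times d}$ be the error of the trained matrix. Let $S=\operatorname{diag}(s_1,\dots,s_C)\succ0$ and $H\succ0$, so that $\nabla f(X)=SXH$. Head training in the bigram model has $S=I$. Transposing and changing basis exchanges the roles of $S$ and $H$ in every result below.

**Notation.** The extreme block scales are $s_-$ and $s_+$. For a horizon $T\ge1$, put

$$\kappa=\frac{s_+}{s_-},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad n=T+1,\qquad \ell=\log_2(2d).$$

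We measure error in the spectral norm $\|\cdot\|$. This controls the directions of low curvature as well as the loss, since $f(X)\le\frac12s_+\operatorname{tr}(H)\|X\|^2$.

**Update.** We use exact gradients and the compact polar factor:

$$M_t=\beta_tM_{t-1}+\nabla f(X_t),\qquad U_t=\operatorname{polar}(M_t),\qquad X_{t+1}=X_t-\eta_tU_t.\tag{2}$$

The *standard start* has $M_{-1}=0$. A *two-point start* has $M_{-1}=\nabla f(X_{-1})$, which costs one extra gradient.

**Competing methods.** In a *column-span method*, the columns of each increment lie in the span of the columns of the gradients evaluated so far. The class contains GD, conjugate gradients, and Muon with any momentum, schedule or Newton–Schulz polynomial. It also allows arbitrary right preconditioners, including $H^{-1}$.

## 3 Convergence Analysis with Momentum

Call $Y$ *flat* if $Y^\top Y=I$. For flat $Y$, we have $\operatorname{polar}(YH)=Y$ for every $H$. As long as $M_tH^{-1}$ is a multiple of a flat matrix, (2) is therefore a heavy-ball method for $S$ alone.

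The difficulty is stability, since a departure from flatness must shrink about as fast as the error does. We show that, to first order, this departure obeys a scalar recursion that does not contain $H$. We then give two regimes in which the recursion is stable.

### 3.1 CONSTANT MOMENTUM

When the learning rate decays by $\sqrt\beta$ per step, the rescaled momentum can rotate while staying flat. A two-point start places it near such an orbit. Below, $\bar X$ is the error of an arbitrary initial guess.

**Theorem 1 (Accelerated convergence for Muon).** *Suppose that $C\ge6Td$, or that some block scale occurs at least $2d$ times. Fix $R>0$ and $\beta\in(0,1)$ with $\beta\ge q$. Set*

$$\sigma=10^4n^9\ell^2R/\beta,\qquad \beta_t=\beta,\qquad \eta_t=(1+\beta)\,\sigma\beta^{t/2}.$$

*There are offsets $A_{-1},A_0$, depending only on $(S,d,T,\beta,R)$, with the following property. For every $H\succ0$ and every $\|\bar X\|\le R$, the two-point start $X_{-1}=\bar X+A_{-1}$, $X_0=\bar X+A_0$ gives*

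$$\|X_t\|\le4\kappa\sigma\beta^{t/2}\qquad(0\le t\le T).$$

*In particular, for $\varepsilon\in(0,1)$ and $\beta=\max\{q,1/2\}$, we obtain $\|X_T\|\le\varepsilon R$ at a horizon*

$$T=O\big(\sqrt\kappa\,\log(2\kappa\ell/\varepsilon)\big).$$

No property of $H$ enters the schedule, the offsets or the bound, even through a logarithm.

**Corollary 2 (Head training).** *For $S=I$, $C\ge2d$ and any fixed $\beta\in(0,1)$, Muon with this start needs $O_\beta(\log(2\ell/\varepsilon))$ steps, however imbalanced the inputs are.*

This covers the shape $C=2d$ used by Anonymous (2026). For any other shape and any $S$, the hypothesis of Theorem 1 can be met by appending $2d$ auxiliary rows with scale $s_+$ and target zero. Doing this on the better-conditioned side gives $\widetilde O(\sqrt{\min\{\kappa(S),\kappa(H)\}}\log(1/\varepsilon))$ steps, at the cost of a larger model.

### 3.2 GAUSSIAN INITIALIZATION

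Rows with different scales oscillate at different frequencies, so heterogeneity across blocks can itself make the momentum rotate.

For polynomials, write $\langle p,g\rangle=\frac1C\sum_ip(s_i)g(s_i)$ and $|p|^2=\langle p,p\rangle$. Let $x_t$ minimize $|p|$ subject to $\deg p\le t$ and $p(0)=1$. Define

$$e_t=|x_t|,\qquad h_t=\langle x_t,sx_t\rangle,\qquad \gamma_t=\sqrt{e_t^2-e_{t+1}^2}.$$

The Chebyshev polynomial shows that $e_t\le2q^t$. To measure spread, let $m$ be the smallest fraction of the $s_i$ lying in a closed subinterval of $[s_-,s_+]$ of length $(s_+-s_-)/(4n^2)$. For example, equally spaced scales with $C\ge16n^2$ have $m\ge1/(8n^2)$.

**Theorem 3 (Cancellation of $H$ from the standard start).** *There is an absolute constant $c_0>0$ such that the following holds. Let $\kappa\ge2$ and $\delta,\alpha\in(0,1)$. Let $W_0$ have independent $\mathcal N(0,\sigma^2/C)$ entries, and assume*

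$$\sqrt{\frac{d+\log(n/\alpha)}C}+\frac{\|W^\star\|}\sigma\le\frac{c_0\,\delta\,m^2}{\kappa\,n^7\ell^2}.\tag{3}$$

*Use the standard start with $\eta_t=\sigma\gamma_t$, $\beta_0=0$ and $\beta_t=h_t/h_{t-1}$ for $t\ge1$. With probability at least $1-\alpha$, simultaneously for all $H\succ0$ and all $t\le T$:*

1. *Every singular value of $X_t$ lies in $[(1-\delta)\sigma e_t,\,(1+\delta)\sigma e_t]$.*
2. *Every column-span method started at $X_0$ has $\sigma_{\min}(X'_t)\ge(1-\delta)\sigma e_t$, where $X_t'$ is its $t$-th iterate.*

Thus the error stays nearly flat throughout the run, and

$$f(X_t)\le4\kappa\Big(\frac{1+\delta}{1-\delta}\Big)^2q^{2t}f(X_0).$$

### 3.3 LOWER BOUNDS

In the tall regime of Theorem 1, the exponent of the rate $q^{t/2}$ is optimal within a factor of two.

**Theorem 4 (Optimality).** *Let $\kappa>1$ and $C\ge6Td$. There is an $S$ with condition number $\kappa$ such that, for every $H$ and any two offsets, some $\bar X$ with $\|\bar X\|=R$ forces $\|X_T\|\ge q^TR$ for every column-span method.*

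The standard start cannot replace the two-point start when all block scales are equal. Some spread assumption is therefore needed in Theorem 3.

**Proposition 5 (Equal block scales).** *Let $S=I$ and $d=2\le C$. Fix $T$, a nonnegative schedule $(\eta_t,\beta_t)$, a unit vector $u$ and a vector $x$. For all but finitely many $a\in\mathbb R$, the standard start at $X_0=[au,\ x]$ gives $\sup_{H\succ0}\|X_T\|\ge|u^\top x|$.*

## 4 Extension to the Momentum-Free Update

Possibly after transposition, the update behind (1) is

$$X_{t+1}=\Phi(X_t),\qquad \Phi(X)=X-\frac{\|G\|_*}{s_+\operatorname{tr}H}\operatorname{polar}(G),\qquad G=SXH.$$

We compare it with $N_t=(I-S/s_+)^tX_0$, which is GD preconditioned by the exact inverse of $H$. Define

$$\operatorname{def}(Y)^2=\operatorname{tr}(YHY^\top)-\frac{\|YH\|_*^2}{\operatorname{tr}H},\qquad \omega=\sum_j\frac{\lambda_j(H)}{\operatorname{tr}H}\min\Big\{1,\frac jC\Big\},$$

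with the eigenvalues in decreasing order.

**Theorem 6 (Trajectory bound without momentum).** *For every shape and every $X_0$,*

$$\sqrt{f(X_t-N_t)}\le\sqrt{2/s_-}\,\sum_{\tau<t}\operatorname{def}(SN_\tau).$$

*If the error $X_0$ has i.i.d. centered Gaussian entries, then*

$$\sqrt{\mathbb Ef(X_t)}\le\big[(1-1/\kappa)^t+3\kappa^2\sqrt\omega\,\big]\sqrt{\mathbb Ef(X_0)}.$$

For embedding training with hidden dimension $d$ and Zipf exponent two, the transposed statement has $\omega=O(\log(2d)/d)$. Its $\kappa$ is the condition number of the frozen head's Gram matrix. Unlike the bounds of Section 3, this bound has a floor.

## 5 Discussion and Conclusion

The polar factor cancels within-block anisotropy when its input is a flat matrix times $H$. Momentum can preserve this form for an entire run, and it also accelerates the dependence on the remaining factor.

Our analysis assumes exact gradients, exact polar factors and heavy-ball momentum. Theorem 1 uses offsets that depend on $S$. Theorems 1 and 3 start at a scale polynomially larger than the target, and we have not optimized those polynomials. We do not obtain an $H$-free linear rate for general $S$ on nearly square matrices without auxiliary rows.

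## A Related Work

**Polar updates on quadratics.** Besides (1), the closest results concern $S=I$ without momentum. Shulgin et al. (2026) show that a flat error is removed in one step, and they give sharp progress bounds in terms of the current iterate's condition number. Jawanpuria et al. (2026) prove the global factor $1-\lambda_{\min}(H)/\operatorname{tr}H$ and leave momentum open. Ma et al. (2026) obtain condition-free rates with geometric learning rates, on problems whose dynamics decouple into scalar sequences. We borrow the geometric decay and do not need the decoupling.

**Muon with momentum.** Gonon et al. (2026) show that exact polar steps of constant length generically fail to converge, with or without momentum. Beretti et al. (2026) prove local rates in a regime where Muon behaves like rescaled momentum GD. Paquette et al. (2026) study stochastic risk dynamics for the same Kronecker objective.

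**Classical ingredients.** The rate $\sqrt\beta$ for linear heavy-ball dynamics is due to Polyak (1964). The scalar schedule in Theorem 3 is the minimal-error method; see Pedregosa & Scieur (2020) and Goujaud et al. (2022). The use of Tverberg's theorem to make several operators scalar on one subspace comes from Knill et al. (2000). Theorem 4 adapts the Chebyshev lower bound of Nemirovsky (1992). Our reduction to a scalar Volterra equation is analogous to the linear theory of Landau damping. The new step is the stability of these trajectories under the polar map, uniformly in $H$.

## B Convergence Analysis and Proofs

### B.1 Stability of Flat Trajectories

**Lemma 7.** *Let $Y^\top Y=I+\Delta$ with $\|\Delta\|\le a$ and $0<a<1/(4\ell^2)$. Let $U=\operatorname{polar}(YH)$ with $H\succ0$. Then $Y-U=U\Xi$, where*

$$\Xi+\Xi^\top=\Delta-\Xi^\top\Xi,\qquad\|\Xi\|\le2\ell a.$$

*Proof.* Put $P=(H(I+\Delta)H)^{1/2}$ and $\Xi=PH^{-1}-I$. Then $YH=UP$ and $(I+\Xi)^\top(I+\Xi)=I+\Delta$, which give both identities.

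The matrix $\Xi$ is similar to a symmetric matrix, so its spectrum is real. For such $d\times d$ matrices, Kahan (1973) proves

$$\|\Xi-\Xi^\top\|\le(\log_2d+0.038)\|\Xi+\Xi^\top\|.$$

Hence $\|\Xi\|\le\ell(a+\|\Xi\|^2)$, which excludes the value $\|\Xi\|=2\ell a$. The same holds with $\lambda\Delta$ in place of $\Delta$ for every $\lambda\in[0,1]$. Along this path $\Xi$ is continuous and starts at zero, so its norm stays below $2\ell a$. □

**Lemma 8.** *Let $U_t=\operatorname{polar}(Y_tH)$ and $F_t=Y_t-U_t$. Suppose that*

$$Y_t=Z_t+\sum_{0\le\tau<t}\Gamma_{t\tau}F_\tau\qquad(0\le t\le T),$$

*and that, for some $B\ge1$, $\nu>0$ and scalars $k_{t\tau}$,*

$$\|\Gamma_{t\tau}\|\le B,\qquad\|Z_t^\top Z_t-I\|\le\nu,\qquad\|Z_t^\top\Gamma_{t\tau}Z_\tau-k_{t\tau}I\|\le B\nu.$$

*Let $K=(k_{t\tau})_{\tau<t}$ be strictly lower triangular, and let the absolute row sums of $(I-K)^{-1}$ be at most $\Lambda$. If $\nu\le(15TB\Lambda\ell)^{-2}$, then for all $t\le T$,*

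$$\|F_t\|\le\xi:=4\Lambda\ell\nu<1,\qquad\|Y_t-Z_t\|\le TB\xi.$$

*Proof.* Write $\Delta_t=Y_t^\top Y_t-I$ and $E_t=Y_t-Z_t$. We show by induction that $\|\Delta_t\|\le2\Lambda\nu$. Since $2\Lambda\nu<1/(4\ell^2)$, Lemma 7 then gives both claims.

Assume the bound holds before time $t$. For $\tau<t$ we have $F_\tau=U_\tau\Xi_\tau$ with $\|\Xi_\tau\|\le\xi$. It follows that $\|E_\tau\|\le TB\xi$ for $\tau\le t$, and $\|U_\tau-Z_\tau\|\le2TB\xi$ for $\tau<t$. The hypotheses also give $\|Z_t\|\le2$ and $|k_{t\tau}|\le2B$. Thus

$$\|Z_t^\top\Gamma_{t\tau}U_\tau-k_{t\tau}I\|\le B\nu+4TB^2\xi\le5TB^2\xi.$$

So $Z_t^\top E_t$ is within $5T^2B^2\xi^2$ of $\sum_\tau k_{t\tau}\Xi_\tau$. Now expand

$$\Delta_t=(Z_t^\top Z_t-I)+Z_t^\top E_t+E_t^\top Z_t+E_t^\top E_t.$$

Because the $k_{t\tau}$ are scalars, the first-order term involves only $\Xi_\tau+\Xi_\tau^\top=\Delta_\tau-\Xi_\tau^\top\Xi_\tau$. This is where $H$ drops out. We obtain

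$$\Big\|\Delta_t-\sum_{\tau<t}k_{t\tau}\Delta_\tau\Big\|\le\nu+(10+2+1)T^2B^2\xi^2=\nu+208(TB\Lambda\ell)^2\nu^2\le2\nu.$$

The same estimate holds at all earlier times. Applying the lower triangular matrix $(I-K)^{-1}$ gives $\|\Delta_t\|\le2\Lambda\nu$. □

### B.2 Constant Momentum: Rotating Frames

*Proof of Theorem 1.*

**Rescaling.** Put $\rho=\sqrt\beta$, $c=(1+\beta)/\rho>2$ and $Y_t=M_tH^{-1}/(\sigma s_+\rho^t)$. By (2),

$$SX_t=\sigma s_+\rho^t(Y_t-\rho Y_{t-1})\qquad(t\ge0).\tag{4}$$

The condition $\beta\ge q$ is equivalent to $1-1/\kappa\le4/c^2$. We may therefore define $\theta(s)\in(0,\pi/2]$ on $[s_-,s_+]$ by $2\cos\theta=c(1-s/s_+)$, and it satisfies

$$0\le c\cos\theta\le2.\tag{5}$$

Let $\Theta=\theta(S)$. Substituting (4) into $X_{t+1}=X_t-\eta_tU_t$ gives

$$Y_{t+1}+Y_{t-1}=2\cos\Theta\;Y_t+(c-2\cos\Theta)F_t.$$

Write $\chi_u(\theta)=\sin(u\theta)/\sin\theta$. For $u\ge1$, this is a polynomial of degree $u-1$ in $\cos\theta$, bounded in absolute value by $u$. Let $Z_t$ solve the recurrence with $F=0$ and initial values $Y_{-1},Y_0$. The representation in Lemma 8 then holds with

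$$\Gamma_{t\tau}=(c-2\cos\Theta)\chi_{t-\tau}(\Theta),\qquad B=cT.$$

**A frame on which $S$ acts by scalars.** We construct $2d$ unit vectors $o_j$ with disjoint supports, and a probability measure $\mu$ on the block scales, such that

$$o_j^\top p(S)o_j=\int p\,d\mu\qquad\text{whenever }\deg p\le2T.$$

If some scale occurs $2d$ times, take the corresponding coordinate vectors.

Otherwise we use the theorem of Tverberg (1966): any family of at least $(r-1)(N+1)+1$ points in $\mathbb R^N$ splits into $r$ parts whose convex hulls share a point. Apply it to the points $(s_i,\dots,s_i^{2T})$ with $r=2d$. This is possible because $C\ge6Td\ge(2d-1)(2T+1)+1$. The entries of $o_j$ are the square roots of the convex weights that represent the common point in part $j$. The weights of any one part define $\mu$.

Let $O_1$ and $O_2$ each consist of $d$ of these vectors, with none shared. The sequence

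$$Z_t^\circ=\cos(t\Theta)O_1+\sin(t\Theta)O_2$$

solves the homogeneous recurrence. Both $\cos t\theta\cos\tau\theta$ and $\sin t\theta\sin\tau\theta$ are polynomials in $s$ of degree at most $|t|+|\tau|$. Cross terms between different $o_j$ vanish because their supports are disjoint. Hence

$$Z_t^{\circ\top}g(S)Z_\tau^\circ=\Big(\int g\cos((t-\tau)\theta)\,d\mu\Big)I\qquad\text{if }\deg g+|t|+|\tau|\le2T.$$

In particular, $Z^\circ_t$ is flat for $-1\le t\le T$. Since $\Gamma_{t\tau}$ has degree $t-\tau$ in $S$, we also get $Z_t^{\circ\top}\Gamma_{t\tau}Z^\circ_\tau=k_{t-\tau}I$, where

$$k_u=\int v^2\,\chi_u(2\theta)\,d\mu,\qquad v=\sqrt{(c-2\cos\theta)\cos\theta}.$$

**The scalar recursion.** On $L^2(\mu)$, let $J$ be multiplication by $2\cos2\theta$, and let $J'=J+v\langle v,\cdot\rangle_\mu$. The identity $\sum_{u\ge1}\chi_u(\theta)z^u=z/(1-2z\cos\theta+z^2)$ gives

$$k(z):=\sum_{u\ge1}k_uz^u=z\langle v,(1-zJ+z^2)^{-1}v\rangle_\mu.$$

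By the Sherman–Morrison formula,

$$\frac1{1-k(z)}=1+z\langle v,(1-zJ'+z^2)^{-1}v\rangle_\mu.$$

Cauchy–Schwarz gives $(\int vg\,d\mu)^2\le\int v^2g^2\,d\mu$. Together with (5), this yields

$$-2\preceq J\preceq J'\preceq J+v^2=2\cos^2\theta+c\cos\theta-2\preceq2.$$

Diagonalizing $J'$, the coefficient of $z^u$ in $1/(1-k(z))$ has absolute value at most $u\int v^2d\mu\le2u$ for $u\ge1$. These coefficients are the entries of the Toeplitz matrix $(I-K)^{-1}$. Since $1+T(T+1)\le n^2$, we may take $\Lambda=n^2$.

**Initialization.** Choose

$$A_{-1}=\sigma s_+\rho^{-1}S^{-1}Z^\circ_{-1},\qquad A_0=\sigma s_+S^{-1}(Z_0^\circ-\rho Z^\circ_{-1}).$$

Then

$$Y_{-1}-Z^\circ_{-1}=\frac{\rho S\bar X}{\sigma s_+},\qquad Y_0-Z_0^\circ=\frac{(1+\beta)S\bar X}{\sigma s_+}.$$

Therefore

$$Z_t-Z_t^\circ=\chi_{t+1}(\Theta)(Y_0-Z_0^\circ)-\chi_t(\Theta)(Y_{-1}-Z_{-1}^\circ)$$

has norm at most $3nR/\sigma\le1$. The hypotheses of Lemma 8 hold with $\nu=9nR/\sigma$. Using $c\le2/\rho$, we check that

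$$\nu=\frac{9\beta}{10^4n^8\ell^2}\le\frac\beta{900n^8\ell^2}\le(15TB\Lambda\ell)^{-2}.$$

The lemma gives $\|Y_t\|\le2$ for $0\le t\le T$, and $\|Y_{-1}\|\le2$ holds directly. Now (4) proves the bound. The iteration count follows from $\log(1/\beta)\ge1/(2\sqrt\kappa)$ for $\beta=\max\{q,1/2\}$. Corollary 2 is the case $\kappa=1$. □

### B.3 Gaussian Initialization: Orthogonal Updates

*Proof of Theorem 3.* By scaling, assume $\sigma=1$. Sup norms are taken on $[s_-,s_+]$.

**Polynomial estimates.** For $\deg p\le n$, Markov's inequality states that $\|p'\|_\infty\le2n^2\|p\|_\infty/(s_+-s_-)$. The absolute value of $p$ is thus at least half its maximum on an interval of length $(s_+-s_-)/(4n^2)$. Consequently,

$$\|p\|_\infty\le2|p|/\sqrt m.\tag{6}$$

Condition (3) forces $m>0$, so the inner product is definite on these polynomials.

**Concentration.** Let $A$ be diagonal and $d+u\le C$. Bernstein's inequality on a $1/4$-net of the sphere (Vershynin, 2018, Sections 2.8 and 4.4) gives

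$$\Big\|W_0^\top AW_0-\frac{\operatorname{tr}A}CI\Big\|\le c_1\|A\|\sqrt{\frac{d+u}C}$$

with probability at least $1-2e^{-u}$, where $c_1$ is absolute.

Let $\psi_0=1,\psi_1,\dots,\psi_n$ be an orthonormal basis of the polynomials of degree at most $n$. Apply the estimate to each $A=(\psi_a\psi_b)(S)$, with $u=\log(2(n+1)^2/\alpha)$. By (6), $\|A\|\le4/m$. The case $a=b=0$ gives $\|W_0\|\le2$, so replacing $W_0$ by $X_0$ adds at most $5\|A\|\|W^\star\|$. Expanding two polynomials in the basis costs a further factor $n+1$.

For small enough $c_0$, condition (3) therefore implies, with probability at least $1-\alpha$,

$$\|X_0^\top(pg)(S)X_0-\langle p,g\rangle I\|\le\nu|p||g|,\qquad\nu:=\frac{10^{-5}\delta m}{\kappa n^6\ell^2},\tag{7}$$

for all $p,g$ of degree at most $n$. This event does not involve $H$, and the rest of the proof is deterministic.

**The reference trajectory.** Let $\mathcal V_t$ be the space of polynomials of degree at most $t$ that vanish at zero. Minimality gives $x_t\perp\mathcal V_t$. Thus $\langle x_{t+1},sx_t\rangle=0<h_t$, and so $x_{t+1}\ne x_t$.

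Put $\phi_t=(x_t-x_{t+1})/\gamma_t$. Then $\phi_0,\dots,\phi_t$ is an orthonormal basis of $\mathcal V_{t+1}$. The polynomial $sx_t$ lies in $\mathcal V_{t+1}$ and is orthogonal to $\mathcal V_{t-1}$. With $r_t=h_t/\gamma_t$, computing its two remaining coefficients gives

$$sx_t=r_t\phi_t-\beta_tr_{t-1}\phi_{t-1}.\tag{8}$$

The matrices $Y_t=M_tH^{-1}/r_t$ satisfy the matching identity

$$SX_t=r_tY_t-\beta_tr_{t-1}Y_{t-1}.\tag{9}$$

Set $a_0=0$, $a_t=h_t/(\gamma_t\gamma_{t-1})$ and $b_t=(1+\beta_{t+1})r_t/\gamma_t$. Using $x_{t+1}=x_t-\gamma_t\phi_t$ and $X_{t+1}=X_t-\gamma_t(Y_t-F_t)$, we obtain

$$\begin{aligned}a_{t+1}\phi_{t+1}+a_t\phi_{t-1}&=(b_t-s)\phi_t,\\ a_{t+1}Y_{t+1}+a_tY_{t-1}&=(b_t-S)Y_t+SF_t.\end{aligned}$$

The representation in Lemma 8 thus holds with $Z_t=\phi_t(S)X_0$ and $\Gamma_{t\tau}=g_{t\tau}(S)$, where

$$a_{t+1}g_{t+1,\tau}+a_tg_{t-1,\tau}=(b_t-s)g_{t\tau}+s\,\mathbf 1_{t=\tau},\qquad g_{0\tau}=0.\tag{10}$$

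**The scalar recursion.** Equation (10) gives $g_{\tau+1,\tau}=s/a_{\tau+1}$, while $\phi_{\tau+1}$ has the same leading term as $-s\phi_\tau/a_{\tau+1}$. Afterwards both sequences follow the same recurrence. Hence $g_{t\tau}\phi_\tau+\phi_t\in\mathcal V_t$ for $t>\tau$, and

$$k_{t\tau}:=\langle\phi_t,g_{t\tau}\phi_\tau\rangle=-1.$$

So $I-K$ is the partial-sum matrix. Its inverse takes first differences, and $\Lambda=2$.

To bound $g_{t\tau}$, define

$$D_t(s,y)=\frac{y\phi_t(s)-s\phi_t(y)}{s-y}=y\,\frac{\phi_t(s)-\phi_t(y)}{s-y}-\phi_t(y).$$

We have $D_0=0$ and $a_{t+1}D_{t+1}+a_tD_{t-1}=(b_t-s)D_t-s\phi_t(y)$. Comparison with (10) shows that $g_{t\tau}(s)=-\langle D_t(s,\cdot),\phi_\tau\rangle$. For $t>\tau$, the term $\phi_t(y)$ contributes nothing to this inner product. Markov's inequality, (6) and $\kappa\ge2$ then give

$$\|g_{t\tau}\|_\infty\le s_+\|\phi_t'\|_\infty\le8n^2/\sqrt m=:B.$$

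**Tracking the reference.** By (7), the hypotheses of Lemma 8 hold, and $\nu\le(15TB\Lambda\ell)^{-2}$. Therefore

$$\|Y_t-Z_t\|\le64n^3\ell\nu/\sqrt m\le\delta/(4\kappa).$$

By (8), both $r_t$ and $\beta_tr_{t-1}$ are at most $|sx_t|\le s_+e_t$. Comparing (8) and (9) yields $\|X_t-x_t(S)X_0\|\le\delta e_t/2$. By (7), the singular values of $x_t(S)X_0$ lie within $\nu e_t$ of $e_t$. This proves part 1.

**Competing methods.** By induction, the columns of $X'_t-X_0$ lie in the column span of $SX_0,\dots,S^tX_0$. Hence, for some matrix $L$,

$$X'_t=Q\begin{bmatrix}e_tI\\L\end{bmatrix},\qquad Q=\big[x_t(S)X_0/e_t,\ Z_0,\dots,Z_{t-1}\big].$$

The polynomials defining the blocks of $Q$ are orthonormal, so (7) gives $\|Q^\top Q-I\|\le n\nu\le\delta$. This proves part 2. □

### B.4 Lower Bounds

*Proof of Theorem 4.* Let $z_0,\dots,z_T$ be the extremal points of the degree-$T$ Chebyshev polynomial on $[1,\kappa]$, with Lagrange basis $L_j$. The signs of $L_j(0)$ alternate. Interpolating that polynomial therefore gives

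$$L:=\sum_j|L_j(0)|=\tfrac12(q^{-T}+q^T)\le q^{-T}.$$

Let $S$ have the eigenvalues $z_j$, each at least $2d+1$ times. This is possible because $(T+1)(2d+1)\le6Td$. In each eigenspace, choose a unit vector $u_j$ orthogonal to the columns of both offsets. Let $\bar X$ have first column

$$x=R\sum_j\sqrt{|L_j(0)|/L}\;u_j$$

and all other columns zero.

The orthogonal projector $\Pi$ onto the span of the $u_j$ commutes with $S$ and annihilates the offsets. By induction, the columns of $\Pi X_t-\bar X$ lie in $\operatorname{span}(Sx,\dots,S^tx)$. The first column of $\Pi X_T$ is thus $p(S)x$, with $\deg p\le T$ and $p(0)=1$. By Cauchy–Schwarz,

$$1=\sum_jL_j(0)p(z_j)\le L\|p(S)x\|/R.$$

Hence $\|X_T\|\ge R/L\ge q^TR$. □

*Proof of Proposition 5.* Define scalars by $a_0=a$, $w_{-1}=0$ and

$$w_t=\beta_tw_{t-1}+a_t,\qquad a_{t+1}=a_t-\eta_t\operatorname{sign}w_t.$$

Each $w_t$ is piecewise affine in $a$, with finitely many pieces and slope at least one. Outside a finite set of $a$, we therefore have $w_t\ne0$ for all $t<T$.

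Take $H=\operatorname{diag}(1,z)$ and let $z\to0$. The iterates are bounded uniformly in $z$. Suppose that the first column of $X_\tau$ tends to $a_\tau u$ for all $\tau\le t$. Then $M_t\to[w_tu,\ 0]$. Since $\operatorname{tr}(M_t^\top U_t)=\|M_t\|_*$ and $\|U_t\|\le1$, the first column of $U_t$ tends to $\operatorname{sign}(w_t)u$, and $u^\top U_t\to(\operatorname{sign}w_t,\,0)$. This continues the induction and shows that the second entry of $u^\top X_T$ tends to $u^\top x$. □

### B.5 The Momentum-Free Update

*Proof of Theorem 6.* Write $\|X\|_f=\sqrt{2f(X)}$. Appending zero rows of scale $s_+$ does not change the trajectory, so we may assume that flat matrices exist.

**Nonexpansiveness.** Suppose $S\hat N=aO$ with $a\ge0$ and $O$ flat. Then $\Phi(\hat N)=(I-S/s_+)\hat N$. For any $X$ with gradient $G$, put

$$U=\operatorname{polar}(G),\qquad b=\frac{\|G\|_*}{\operatorname{tr}H},\qquad z=\frac{\operatorname{tr}(O^\top UH)}{\operatorname{tr}H},\qquad V=bU-aO.$$

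Then $\Phi(X)-\Phi(\hat N)=X-\hat N-V/s_+$. Using $\operatorname{tr}(G^\top O)\le\|G\|_*$ and $\|U\|\le1$, we get

$$\begin{aligned}\operatorname{tr}\big((G-aOH)^\top V\big)&\ge(a^2+b^2-ab-abz)\operatorname{tr}H,\\ \|V\|_f^2&\le s_+(a^2+b^2-2abz)\operatorname{tr}H.\end{aligned}$$

Expanding the square gives

$$\|\Phi(X)-\Phi(\hat N)\|_f^2\le\|X-\hat N\|_f^2-(a-b)^2\operatorname{tr}(H)/s_+.$$

**Tracking.** The minimum of $\operatorname{tr}((Y-aO)H(Y-aO)^\top)$ over $a\ge0$ and flat $O$ equals $\operatorname{def}(Y)^2$. We can therefore choose $\hat N_t$ of the above form with $\|N_t-\hat N_t\|_f\le\operatorname{def}(SN_t)/\sqrt{s_-}$. Since $I-S/s_+$ is also nonexpansive,

$$\|X_{t+1}-N_{t+1}\|_f\le\|X_t-N_t\|_f+2\|N_t-\hat N_t\|_f.$$

Summing over $t$ proves the first claim.

**Gaussian error.** We may take $H$ diagonal with decreasing entries, and entries of $X_0$ with variance $1/C$. For diagonal $A$, let $y_j$ be the columns of $AX_0$ and put $a^2=\operatorname{tr}(A^2)/C$. Take $O=[o_j]$ from a QR factorization, so that $r_j=o_j^\top y_j$ is the distance from $y_j$ to the span of the earlier columns.

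Conditionally on those columns,

$$a^2-(j-1)\|A\|^2/C\le\mathbb Er_j^2\le a^2.$$

The Gaussian Poincaré inequality gives $\operatorname{Var}r_j\le\|A\|^2/C$. Hence

$$\mathbb E\|y_j-ao_j\|^2=2a(a-\mathbb Er_j)\le2\big(a^2-(\mathbb Er_j)^2\big)\le2\|A\|^2\min\{1,j/C\}.$$

It follows that $\mathbb E\operatorname{def}(AX_0)^2\le2\|A\|^2\omega\operatorname{tr}H$.

Apply this to $A_\tau=S(I-S/s_+)^\tau$, whose norms sum to at most $\kappa s_+$. We also have $\mathbb Ef(X_0)\ge\frac12s_-\operatorname{tr}H$ and $f(N_t)\le(1-1/\kappa)^{2t}f(X_0)$. Minkowski's inequality now gives the second claim, with constant $2\sqrt2\le3$. □
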